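\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bl{X}}
\newcommand{\bP}{\bl{P}}
\newcommand{\bM}{\bl{M}}
\newcommand{\bI}{\bl{I}}
\newcommand{\by}{\bl{y}}
\newcommand{\br}{\bl{r}}
\newcommand{\bu}{\bl{u}}
\newcommand{\bO}{\bs{\Omega}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\be}{\bs{\varepsilon}}
\newcommand{\bd}{\bs{\delta}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\hb}{\hat{\bs{\beta}}}
\newcommand{\RO}{R_{\mathrm{OLS}}}
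\newcommand{\RW}{R_{\mathrm{WLS}}}

\begin{document}

\title{\bf Feasible subscedastic estimates: improving on least squares
with no knowledge of the variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a feasible estimate can be guaranteed to improve on ordinary
least squares (OLS) in the normal linear model with a fixed design and a
separate unknown variance for each observation. We characterize the functions
of the studentized residuals for which a small amount of reweighting is
beneficial, to first order, for all designs and all variances. Student $t$
weights have this property and Huber weights do not. If all leverages are
below $1/2$, a single $t$-weighted estimate has strictly smaller exact risk
than OLS on every compact set of variances on which any equivariant estimate
does. If the leverages are bounded below $1/3$, a closed-form estimate with no
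tuning parameter is asymptotically never worse than OLS under bounded variance
ratios, and its relative gain is at least a constant times the square of the
gain from knowing the variances. The number of regressors may be proportional
to the sample size. Neither the square nor the threshold $1/3$ can be improved.
For leverages below $1/4$, we obtain a similar guarantee for a single
coefficient under non-normal symmetric errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the observations in a regression differ in precision, good weights reduce
the variance of the fit and bad weights increase it. An analyst who does not
know the precisions has to decide whether to weight at all. We study this
decision in the model
\begin{equation}\label{eq:model}
  \by=\bX\bb+\be,\qquad \be\sim N_n(\bl 0,\bO),\qquad
  \bO=\diag(\omega_1,\dots,\omega_n),
\end{equation}
where $\bX\in\mathbb R^{n\times p}$ is fixed and has rank $p$, with
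$1\le p<n$. The variances $\omega_i\ge0$ are unknown. They need not be
replicated, ordered, or related to the covariates in any specified way.

Let $\bP=\bX(\bX^\top\bX)^{-1}\bX^\top$ and $\bM=\bI-\bP$, and let
$\br=\bM\by$ be the vector of ordinary least squares (OLS) residuals. A
\textit{feasible weighted least squares} (FLS) estimate has the form
$(\bX^\top\bl W\bX)^{-1}\bX^\top\bl W\by$, with diagonal $\bl W$ computed
from $\bX$ and $\br$. The choice $\bl W=\bO^{-1}$ gives the infeasible
weighted least squares (WLS) estimate. We compare estimates by the risk
\[
  R(\hb)=\E\|\bX(\hb-\bb)\|^2 .
\]
Every estimate constructed below is unbiased, because its error is an odd
function of $\be$. Its risk is therefore the total variance of the coefficients
of the orthonormalized design. For positive definite $\bO$ we write
\[
  \gamma=1-\RW/\RO,\qquad \kappa=\omega_{\max}/\omega_{\min},
\]
and call $\gamma$ the \textit{oracle gain}.

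There is one elementary limit on what can be achieved. An estimate is
\textit{equivariant} if $\hb(\by+\bX\bl a)=\hb(\by)+\bl a$ for all $\bl a$, as
is true of FLS estimates and $M$-estimates. In that case
$\bX(\hb-\bb)=\bP\be+\bl k(\br)$ for a function $\bl k$ with values in the
column space of $\bX$. When $\bO$ commutes with $\bP$, which is the condition
for OLS and WLS to agree \citep{kruskal}, the two terms are independent and
\begin{equation}\label{eq:floor}
  R(\hb)=\RO+\E\|\bl k(\br)\|^2 .
\end{equation}
The best one can hope for is thus an improvement away from these variances,
with a small loss near them.

\cite{bzl} settled the comparison for non-random weights $1/\tilde\omega_i$.
Such weights do at least as well as OLS for every design, and are called
\textit{subscedastic}, exactly when
$1\le\tilde\omega_i/\tilde\omega_j\le2\omega_i/\omega_j-1$ for all
$\omega_i\ge\omega_j$. As in \cite{szroeter}, using this result requires the
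order of the variances. For the Student $t$ and Huber estimates, which do not
require the order, they bounded the asymptotic variance for fixed $p$ by a
constant larger than one times that of OLS. Their simulations showed
improvements over OLS, and they asked how subscedasticity is related to the
influence function of an estimate.

Other guarantees rest on additional structure. Weights can be estimated from
replicates \citep{norwood,fuller,cline} or from a relation between the
variances and the covariates \citep{carroll,robinson}. The estimates of
\cite{cragg} and \cite{diciccio} are asymptotically no worse than OLS for fixed
$p$, and they gain when chosen functions of the covariates predict the
variances. A different approach exploits the non-normality of the pooled errors
\citep{bickel,newey,im,feng}. Its theory is asymptotic with $p$ fixed, and
mostly assumes identically distributed observations; \cite{bk} treat a location
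parameter without that assumption. Recently, \cite{compton} obtained
finite-sample rates for regression with unknown variances that are optimal up
to logarithmic factors. They assume independent sub-Gaussian covariates that
are independent of the errors. To our knowledge, none of this work guarantees
an improvement on OLS for fixed designs of unrestricted dimension with
unstructured variances.

This article provides such guarantees. They come from an identity for the
spectral measures of the residual covariance matrix. The identity expresses the
first-order effect of reweighting as a sum of gaps in Jensen's inequality, so
that its sign is known for every design. It accounts exactly for the dependence
between the weights and the data.

In Section \ref{sec:weights}, we characterize the weight functions for which
this sign is always favorable, and we deduce exact finite-sample dominance
results. In Section \ref{sec:adapt}, we let the data choose the amount of
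reweighting. The resulting estimate has vanishing worst-case loss and a gain of
order $\gamma^2$ when the leverages are bounded below $1/3$. We show that both
the order and the threshold are sharp. Section \ref{sec:single} treats a single
coefficient and non-normal errors, and Section \ref{sec:disc} discusses what
remains open. All proofs are in Appendix \ref{sec:proofs}.

\section{Properties of residual-based weights}\label{sec:weights}

Let $h_i=P_{ii}$ be the leverages, $d_i=1-h_i$ and $h=\max_ih_i$. An
observation of leverage one is fitted exactly whatever the weights, so we
assume $h<1$. Define
\[
  z_i=r_i/\sqrt{d_i},\qquad q_i=z_i^2,\qquad
  \bS=\bM\bO\bM,\qquad v_i=\E q_i=\Sigma_{ii}/d_i .
\]
The $q_i$ are the variance estimates of \cite{horn}, also known as HC2
\citep{mackinnon}. We measure the heteroscedasticity that is visible in the
residuals by
\[
  \Delta(\bO)=\|\bS\|^2-\sum_{i=1}^nd_iv_i^2 .
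\]
Here and below, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or array,
and $C$ denotes an absolute constant whose value may change.

\begin{proposition}\label{prop:delta}
We have $\Delta(\bO)\ge0$, with equality if and only if $\bS=\bM\bO_0\bM$ for
some non-negative diagonal $\bO_0$ that commutes with $\bP$. If $h<1/2$, then
\begin{equation}\label{eq:delta}
  \frac{1-2h}{1-h}\,\|\bM\bO\bP\|^2\le\Delta(\bO)\le\|\bM\bO\bP\|^2
  =\sum_{i<j}P_{ij}^2(\omega_i-\omega_j)^2 .
\end{equation}
For every design and every positive definite $\bO$,
\begin{equation}\label{eq:oracle}
  \omega_{\min}\,\gamma\RO\le\|\bM\bO\bP\|^2\le\omega_{\max}\,\gamma\RO .
\end{equation}
\end{proposition}

In other words, $\Delta$ vanishes only when the residuals are distributed as in
a model in which OLS is optimal.

Now let $w:[0,\infty)\to[0,1]$ be measurable. For $0\le\alpha<1$, let
$\hb_\alpha$ be the FLS estimate with weights
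\[
  W_{ii}=1-\alpha+\alpha\,w(q_i).
\]
This is one damped reweighting step from OLS for the robust estimate with
influence function $zw(z^2)$. The $t$ estimate \citep{lange} corresponds to
$w(q)=c/(c+q)$, and the Huber estimate to $w(q)=\min(1,k/\sqrt q)$. With
$Z\sim N(0,1)$, put
\[
  \varphi(v)=\E\{Z^2w(vZ^2)\},\qquad
  J(\bO)=\sum_{i=1}^nd_i(v_i-\omega_i)\varphi(v_i).
\]

\begin{theorem}\label{thm:char}
The right derivative of $R(\hb_\alpha)$ at $\alpha=0$ is $-2J(\bO)$. It is
non-positive for every $n$, $p$, $\bX$ and positive definite $\bO$ if and only
if
\begin{equation}\label{eq:cc}
  \varphi(v)\text{ is convex and }v\varphi(v)\text{ is concave on }(0,\infty).
\end{equation}
\end{theorem}

Up to a constant factor, $1/\varphi$ is the function $g$ that appears in the
asymptotic covariances of \cite{bzl}. Their sufficient condition for
subscedasticity is that $\varphi(v)$ be non-increasing and $v\varphi(v)$
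non-decreasing, and both robust estimates satisfy it. Condition \eqref{eq:cc}
implies theirs, and it separates the two estimates. It holds whenever $w(q)$ is
convex and $qw(q)$ is concave, which includes the $t$ weights. It fails for the
Huber weights, because $\varphi(v)=\Pr(|Z|<k/\sqrt v)$ is strictly decreasing
but has zero slope at the origin.

The leverage correction in $q_i$ is essential.

\begin{proposition}\label{prop:hc2}
Fix $\bX$ and positive constants $a_1,\dots,a_n$, and use $w(a_iq_i)$ in place
of $w(q_i)$. Suppose that $\varphi$ is strictly decreasing. If the derivative
of the risk at $\alpha=0$ is non-positive for every positive definite $\bO$,
then $a_i=a_j$ whenever $P_{ij}\ne0$.
\end{proposition}

Raw squared residuals ($a_i=d_i$) and the HC3 correction ($a_i=1/d_i$)
therefore fail as soon as two observations with $P_{ij}\ne0$ have different
leverages.

For the $t$ weights, the remainder after the first-order term is bounded
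uniformly over all designs and all variances.

\begin{theorem}\label{thm:uniform}
Let $w(q)=c/(c+q)$ with $c>0$. For every $n$, $p$, $\bX$, $\bO$ and
$0\le\alpha<1$,
\[
  R(\hb_\alpha)\le\left\{1+\frac{4\alpha^2}{(1-\alpha)^2}\right\}\RO
  -2\alpha J(\bO),\qquad
  J(\bO)\ge\frac{3c^2\,\Delta(\bO)}{(c+5\omega_{\max})^3}\ge0 .
\]
\end{theorem}

The gain is of first order in $\alpha$, while the possible loss is of second
order, however poorly $c$ is chosen. Comparing orders in this way is familiar
from the existence theorem for ridge regression \citep{hoerl}. The substance
here is that $J$ has the right sign although the weights are random.

The sign remains favorable when the scale is also estimated from the data. Let
$\hb^{(\nu)}$ be the FLS estimate with
\[
  W_{ii}^{-1}=q_i+\nu\,\|\br\|^2/(n-p),
\]
taken to be the OLS estimate if $\br=\bl 0$. Apart from the leverage
correction, this is the first step of the usual algorithm for $t$ regression
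with $\nu$ degrees of freedom; see also \cite{hooper}.

\begin{theorem}\label{thm:dom}
Fix $\bX$, and let $\mathcal K$ be a compact set of non-negative diagonal
matrices on which $\Delta>0$. There is a $\nu_0$ such that, for all
$\nu\ge\nu_0$,
\[
  R(\hb^{(\nu)})<\RO
\]
at every positive multiple of every $\bO\in\mathcal K$. Conversely, if $h<1/2$
and $\Delta(\bO)=0$, no equivariant estimate has smaller risk than OLS at
$\bO$.
\end{theorem}

Call a design \textit{connected} if the graph with edges
$\{(i,j):P_{ij}\neq0\}$ is connected, so that the regression does not split
into separate problems.

\begin{corollary}\label{cor:dom}
Let $\bX$ be connected with $h<1/2$, and let $\epsilon>0$. There is a
$\nu_0$, depending only on $\bX$ and $\epsilon$, such that
$R(\hb^{(\nu)})<\RO$ for all $\nu\ge\nu_0$ and all $\bO\ne\bl0$ with
$\omega_{\max}\ge(1+\epsilon)\omega_{\min}$.
\end{corollary}

One needs to know only that some two variances differ by a given factor. It
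does not matter which two, and there is no upper bound on their ratio. The
corollary already applies to the mean of three observations.

\section{Estimation without tuning parameters}\label{sec:adapt}

With a fixed step $\alpha$, making the worst-case loss small also makes the
gain small. To avoid this, the step must be learned from the data, which calls
for an estimate of $\Delta$. The difficulty is that no individual variance can
be estimated consistently, and that the correlations between residuals need not
vanish when $p$ is proportional to $n$.

Let $\rho_{ij}=M_{ij}/\sqrt{d_id_j}$, and define
\begin{align*}
  Q&=\frac13\sum_{i<j}P_{ij}^2\left\{(q_i-q_j)^2-2q_i(z_j-\rho_{ij}z_i)^2
      -2q_j(z_i-\rho_{ij}z_j)^2\right\},\\
  S&=\sum_{i=1}^nh_iq_i^3 .
\end{align*}
With $\bl x_i^\top$ denoting the $i$th row of $\bX$, our estimate is
\begin{equation}\label{eq:adapt}
  \hb_A=\hb_{\mathrm{OLS}}-\frac{\max(Q,0)}{S}\,
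  (\bX^\top\bX)^{-1}\sum_{i=1}^n\bl x_ir_iq_i .
\end{equation}
It moves from OLS in the same direction as $\hb^{(\nu)}$ does for large $\nu$.
Its error bound involves the effective sample size $n_*=p^2/\sum_ih_i^2$, which
equals $n$ when the leverages are equal and is always at least $p/h$.

\begin{theorem}\label{thm:adapt}
Let $h<1/3$. For every $\bO$,
\begin{equation}\label{eq:EQ}
  \frac{1-3h}{(1-h)^2}\,\Delta(\bO)\le\E Q\le\Delta(\bO).
\end{equation}
If $\bO$ is positive definite and $\sqrt{n_*}\ge27\kappa^3$, then
\begin{equation}\label{eq:main}
  \frac{R(\hb_A)}{\RO}\le1-\frac{(1-3h)^2}{9\kappa^3}\,\gamma^2
  +\frac{C\kappa^3}{\sqrt{n_*}} .
\end{equation}
\end{theorem}

Consider any sequence of problems in which $\kappa$ is bounded, $h$ is bounded
below $1/3$, and either $p\to\infty$ or $h\to0$. Then $\hb_A$ is asymptotically
never worse than OLS, and it is better by a non-vanishing factor whenever the
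infeasible WLS estimate is. The estimate uses neither $\kappa$ nor $\gamma$.

The next result shows that the form of \eqref{eq:main} is dictated by the
problem.

\begin{theorem}\label{thm:lower}
Let $\hb$ be any equivariant estimate.
\begin{enumerate}
\item[(a)] Fix any design and $0<a\le1/2$. Average over independent $\omega_i$
that are uniform on $\{1-a,1+a\}$. The average of $\RO$ is $p$, and that of
$\RO-\RW$ is at least $\tfrac23(1-h)a^2p$. The average of $\RO-R(\hb)$ is at
most $Ca^4p$.
\item[(b)] Take the one-way layout with $p$ cells of three observations, so
that $h=1/3$ and $n_*=n$. Suppose that $R(\hb)\le(1+\epsilon)\RO$ whenever all
variances lie in $[1/2,3/2]$. Then there are variances in this range for which
\[
  \gamma\ge1/12\qquad\text{and}\qquad R(\hb)\ge(1-2\sqrt\epsilon)\RO .
\]
\end{enumerate}
\end{theorem}

By part (a) and Jensen's inequality, no equivariant estimate satisfies a bound
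of the form \eqref{eq:main} with a lower power of $\gamma$: let $n_*\to\infty$
and then $a\to0$. By part (b), at leverage exactly $1/3$ a vanishing loss is
incompatible with a guaranteed gain, however large the sample. Part (b) also
shows that the trade-off in Theorem \ref{thm:uniform}, a gain of order $\alpha$
for a loss of order $\alpha^2$, is the best that can hold for all designs.

\section{Estimates of a single regression coefficient}\label{sec:single}

A reduction in total variance need not benefit every coefficient. Suppose now
that the target is $\bl a^\top\bb$, for instance a treatment effect in the
presence of many controls. Its OLS estimate is $\bu^\top\by$, where
$\bu=\bX(\bX^\top\bX)^{-1}\bl a$, and we scale $\bl a$ so that $\|\bu\|=1$.
Write $V_{\mathrm{OLS}}$ and $V_{\mathrm{WLS}}$ for the variances of the OLS
and WLS estimates of this target.

Consider symmetric arrays $(T_{ijk})$ and $(F_{ijkl})$ that are orthogonal to
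the columns of $\bX$ in each index. Among these, take the solutions of least
norm of the linear equations
\begin{equation}\label{eq:interp}
  3T_{iik}=u_iM_{ik},\qquad 3F_{iikk}=u_iu_kM_{ik},\qquad 1\le i,k\le n .
\end{equation}
The polynomials $T(\by)=\sum T_{ijk}y_iy_jy_k$ and
$F(\by)=\sum F_{ijkl}y_iy_jy_ky_l$ depend on $\by$ only through $\br$. Their
construction is a higher-degree analogue of the minimum norm quadratic unbiased
estimation of \cite{rao}. Polynomial corrections to least squares are classical
for identically distributed errors \citep{kagan,im}. The equations
\eqref{eq:interp} make the correction valid when each error has its own
distribution.

\begin{theorem}\label{thm:single}
Let $\eta=1-4h>0$. In place of normality, assume that the errors are
independent and symmetric, with variances $\omega_i>0$, fourth cumulants
$\chi_i$, and $\E\varepsilon_i^{16}\le\sigma^{16}$. Then \eqref{eq:interp} has
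solutions, and
\begin{equation}\label{eq:theta}
  \E F(\by)=\Cov\{\bu^\top\by,T(\by)\}=\theta,\qquad
  \theta=\|\bM\bO\bu\|^2+\frac13\sum_{i=1}^nd_iu_i^2\chi_i .
\end{equation}
The estimate $\hat e=\bu^\top\by-\eta F(\by)T(\by)/(5\sigma^6)$ is unbiased for
$\bl a^\top\bb$, and
\[
  \Var(\hat e)\le V_{\mathrm{OLS}}-\frac{\eta\,\theta^2}{5\sigma^6}
  +\frac{C\sigma^2}{\eta}\max_i|u_i| .
\]
If all $\chi_i\ge0$, as for normal errors, then
$\theta\ge\omega_{\min}(V_{\mathrm{OLS}}-V_{\mathrm{WLS}})$.
\end{theorem}

The last term vanishes under $\max_i|u_i|\to0$, the usual condition for
asymptotic normality of the OLS estimate. The only information about the errors
that $\hat e$ uses is the bound $\sigma$.

The construction also bears on the generalized variance, which is the main
criterion of \cite{bzl}. The array $T$ is linear in $\bu$, so for a fixed step
$\alpha$ the statistics $\bu^\top\by-\alpha T(\by)$ are the contrasts of one
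estimate of $\bb$. Under normality, \eqref{eq:theta} shows that the derivative
of its covariance matrix at $\alpha=0$ is
\[
  -2(\bX^\top\bX)^{-1}\bX^\top\bO\bM\bO\bX(\bX^\top\bX)^{-1}\preceq\bl0 .
\]
Unless OLS and WLS coincide, its generalized variance is therefore strictly
smaller than that of OLS for small $\alpha>0$.

\section{Discussion}\label{sec:disc}

Improving on OLS does not require a variance model, replicates, or the order of
the variances. What can be guaranteed is governed by the leverages. For every
design, leverage-corrected $t$ weights move the estimate in a direction that
does not increase the risk to first order. Below leverage $1/2$, this direction
is a strict improvement wherever an improvement is possible. Below leverage
$1/3$, the data can also determine how far to move.

The constants in our bounds are conservative, and we have not studied the
estimates numerically. The threshold $\nu_0$ in Theorem \ref{thm:dom} depends
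on the design and is not explicit. The cubic correction in \eqref{eq:adapt} is
suited to moderate variance ratios. Under extreme heteroscedasticity, estimates
such as that of \cite{compton} can gain far more, and it would be useful to
combine those gains with the protection given here. We also do not know whether
$1/4$ is the sharp threshold for a single coefficient, or whether a
leverage-corrected $t$ estimate obeys Theorem \ref{thm:uniform} when it is
iterated to convergence.

\appendix

\section{Proofs}\label{sec:proofs}

Let $\mathcal E$ be the range of $\bM$, let $\odot$ denote the entrywise
product, and let $\|Y\|_{L^k}=(\E\|Y\|^k)^{1/k}$. We use two standard facts
about a normal vector $\bs\xi$ with covariance $\bs\Gamma$. The first is the
Poincar\'e inequality $\Var f(\bs\xi)\le\E\|\bs\Gamma^{1/2}\nabla f(\bs\xi)\|^2$.
The second is hypercontractivity: for polynomials of degree at most six,
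$\|f(\bs\xi)\|_{L^8}\le C\|f(\bs\xi)\|_{L^2}$ \citep[Chapter 5]{janson}. By
Minkowski's inequality, this also holds for vector-valued polynomials.

\subsection{Two lemmas}

The unit vectors $\bl m_i=\bM\bl e_i/\sqrt{d_i}$ satisfy $z_i=\bl m_i^\top\br$
and
\begin{equation}\label{eq:frame}
  \sum_id_i\bl m_i\bl m_i^\top=\bM,\qquad
  \sum_id_i\omega_i\bl m_i\bl m_i^\top=\bS .
\end{equation}
As an operator on $\mathcal E$, $\bS$ has its spectrum in
$[\omega_{\min},\omega_{\max}]$. Let $\mu_i$ be the probability measure on this
spectrum defined by $\int f\,d\mu_i=\bl m_i^\top f(\bS)\bl m_i$. Its mean is
$v_i$.

\begin{lemma}\label{lem:identity}
For every function $f$ on the spectrum of $\bS$,
\begin{equation}\label{eq:identity}
  \sum_id_i\int(\omega_i-\lambda)f(\lambda)\,d\mu_i(\lambda)=0 .
\end{equation}
For every measurable $b$ of at most polynomial growth,
\begin{equation}\label{eq:cross}
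  \E\sum_i(\bP\be)_i\,r_i\,b(q_i)=\sum_id_i(\omega_i-v_i)\,\E\{Z^2b(v_iZ^2)\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:frame}, both $\sum_id_i\omega_i\int f\,d\mu_i$ and
$\sum_id_i\int\lambda f\,d\mu_i$ equal $\tr\{\bS f(\bS)\}$. This proves
\eqref{eq:identity}. Since $(\bP\be)_i=\varepsilon_i-r_i$, its covariance with
$r_i$ is $d_i(\omega_i-v_i)$. If $v_i>0$, it follows that
$\E\{(\bP\be)_i\mid r_i\}=r_i(\omega_i-v_i)/v_i$, which gives the $i$th term of
\eqref{eq:cross}. If $v_i=0$, then $\omega_i=0$ because $v_i\ge d_i\omega_i$,
and the $i$th term vanishes on both sides.
\end{proof}

Taking $f=1$ in \eqref{eq:identity} gives $\sum_id_i(\omega_i-v_i)=0$. Taking
$f(\lambda)=\lambda$ and using \eqref{eq:frame} gives
\begin{equation}\label{eq:deltaforms}
  \Delta=\sum_id_i(\omega_i-v_i)v_i=\sum_id_i\Var_{\mu_i}(\lambda)
  =\sum_id_i\|\bS\bl m_i-v_i\bl m_i\|^2 .
\end{equation}

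\begin{lemma}\label{lem:expand}
Let $\bl B$ be a random diagonal matrix with entries in $[0,1]$, let
$0\le\alpha<1$, and put $\bd=\bP\bl B\br$. The estimate $\hb$ with weights
$\bI-\alpha\bl B$ satisfies
\[
  \left|R(\hb)-\RO+2\alpha\E(\be^\top\bd)\right|
  \le\frac{\alpha^2}{(1-\alpha)^2}
  \left(2\RO^{1/2}\|\bd\|_{L^2}+\|\bd\|_{L^2}^2\right).
\]
\end{lemma}

\begin{proof}
Put $\bl H=(\bI-\alpha\bP\bl B\bP)^{-1}$. Since $\bX^\top\br=\bl0$, the weighted
normal equations give $\bX(\hb-\bb)=\bP\be-\alpha\bl H\bd$. The squared norm of
this vector is
\[
  \|\bP\be\|^2-2\alpha\be^\top\bd-2\alpha(\bP\be)^\top(\bl H-\bI)\bd
  +\alpha^2\|\bl H\bd\|^2 .
\]
The operator norms of $\bl H$ and $\bl H-\bI$ are at most $1/(1-\alpha)$ and
$\alpha/(1-\alpha)$. Take expectations and apply the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:delta}}

\begin{proof}
By \eqref{eq:deltaforms}, $\Delta\ge0$, with equality exactly when
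$\bS\bl m_i=v_i\bl m_i$ for all $i$. In that case $v_i=v_j$ whenever
$M_{ij}\ne0$, because eigenvectors with different eigenvalues are orthogonal.
Hence $\bO_0=\diag(v_i)$ commutes with $\bM$, and
$\bS=\bS\bM=\sum_id_iv_i\bl m_i\bl m_i^\top=\bM\bO_0\bM$. Conversely, if
$\bS=\bM\bO_0\bM$ and $\bO_0$ commutes with $\bM$, then each $\bl m_i$ is an
eigenvector of $\bS$.

Next, let $\bl D=\diag(d_i)$ and
\[
  \bl L=\bl D-\bM\odot\bM=\diag(h_i)-\bP\odot\bP .
\]
Since $\sum_jP_{ij}^2=h_i$, this is the Laplacian of the graph with edge
weights $P_{ij}^2$. Writing $\bs\omega=(\omega_i)$ and $\bl v=(v_i)$, we have
for every design
\begin{equation}\label{eq:laplace}
  \bs\omega^\top\bl L\bs\omega=\sum_{i<j}P_{ij}^2(\omega_i-\omega_j)^2
  =\|\bM\bO\bP\|^2,\qquad(\bl L\bs\omega)_i=d_i(\omega_i-v_i).
\end{equation}
We also have the bound, familiar from variance estimation \citep{cjn},
\begin{equation}\label{eq:hadamard}
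  \bM\odot\bM=\diag(1-2h_i)+\bP\odot\bP\succeq\diag(1-2h_i).
\end{equation}
For $h<1/2$, the spectrum of $\bl K=\bl D^{-1/2}(\bM\odot\bM)\bl D^{-1/2}$
therefore lies in $[k_0,1]$, where $k_0=(1-2h)/(1-h)$. With
$\bl x=\bl D^{1/2}\bs\omega$ we have $\bl D^{1/2}\bl v=\bl K\bl x$. Thus
$\bs\omega^\top\bl L\bs\omega$, $\Delta$ and $\bl v^\top\bl L\bl v$ equal
$\bl x^\top\bl K^j(\bI-\bl K)\bl x$ for $j=0,1,2$, respectively. This proves
\eqref{eq:delta}, and also
\begin{equation}\label{eq:vLv}
  k_0\Delta\le\bl v^\top\bl L\bl v\le\Delta .
\end{equation}

Finally, let $\bu$ lie in the column space of $\bX$. The linear unbiased
estimates of $\bu^\top\bX\bb$ are $\bu^\top\by-\bl c^\top\br$. Minimizing the
variance over $\bl c$ reduces it by
\begin{equation}\label{eq:gap}
  (\bM\bO\bu)^\top\bS^{+}(\bM\bO\bu)\in
  \left[\|\bM\bO\bu\|^2/\omega_{\max},\ \|\bM\bO\bu\|^2/\omega_{\min}\right],
\end{equation}
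where $\bS^+$ is the inverse of $\bS$ on $\mathcal E$. Summing over an
orthonormal basis of the column space gives \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}

\begin{proof}
Apply Lemma \ref{lem:expand} with $B_{ii}=1-w(q_i)$. By \eqref{eq:cross} and
$\sum_id_i(\omega_i-v_i)=0$, we have $\E(\be^\top\bd)=J$. Hence the derivative
is $-2J$. Put $\Phi_\omega(\lambda)=(\omega-\lambda)\varphi(\lambda)$. Adding
\eqref{eq:identity} with $f=\varphi$ to the definition of $J$ gives
\begin{equation}\label{eq:jensen}
  J=\sum_id_i\left\{\int\Phi_{\omega_i}\,d\mu_i-\Phi_{\omega_i}(v_i)\right\}.
\end{equation}
Under \eqref{eq:cc}, every $\Phi_\omega$ with $\omega\ge0$ is convex. Since
$\mu_i$ has mean $v_i$, Jensen's inequality gives $J\ge0$.

For the converse, fix $\omega,\lambda_1,\lambda_2>0$ and $\pi_1,\pi_2>0$ with
$\pi_1+\pi_2=1$. For small $\epsilon>0$, let $\bl V$ be the $4\times2$ matrix
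with rows
\[
  (\sqrt{\epsilon\pi_1},\sqrt{\epsilon\pi_2}),\quad
  (\sqrt{\epsilon\pi_1},-\sqrt{\epsilon\pi_2}),\quad
  (\sqrt{1-2\epsilon\pi_1},0),\quad(0,\sqrt{1-2\epsilon\pi_2}).
\]
Its columns are orthonormal, so there is a design with $n=4$, $p=2$ and
$\bM=\bl V\bl V^\top$. Set $\omega_1=\omega_2=\omega$ and
$\omega_{2+j}=(\lambda_j-2\epsilon\pi_j\omega)/(1-2\epsilon\pi_j)$ for $j=1,2$.
These are positive for small $\epsilon$, and
$\bl V^\top\bO\bl V=\diag(\lambda_1,\lambda_2)$. The measures $\mu_3$ and
$\mu_4$ are point masses, while $\mu_1=\mu_2$ puts mass $\pi_j$ at $\lambda_j$.
By \eqref{eq:jensen},
\[
  J=2\epsilon\left\{\pi_1\Phi_\omega(\lambda_1)+\pi_2\Phi_\omega(\lambda_2)
  -\Phi_\omega(\pi_1\lambda_1+\pi_2\lambda_2)\right\}.
\]
If $J$ is always non-negative, then $\Phi_\omega$ is convex for every
$\omega>0$. Letting $\omega\to0$ shows that $\lambda\varphi(\lambda)$ is
concave. Dividing by $\omega$ and letting $\omega\to\infty$ shows that
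$\varphi$ is convex.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hc2}}

\begin{proof}
The identity \eqref{eq:cross} holds term by term. Together with
\eqref{eq:laplace}, it shows that the derivative is now
$2\sum_i(\bl L\bs\omega)_i\varphi(a_iv_i)$. Take $\bs\omega=\bl1+s\bl x$,
divide by $s$, and let $s\to0$ from both sides. Since $\bl L\bl1=\bl0$,
$v_i\to1$ and $\varphi$ is continuous, we obtain $\bl x^\top\bl L\bl f=0$ for
every $\bl x$, where $f_i=\varphi(a_i)$. Taking $\bl x=\bl f$ gives
$\varphi(a_i)=\varphi(a_j)$, and hence $a_i=a_j$, whenever $P_{ij}\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
In Lemma \ref{lem:expand} we have $(\bl B\br)_i=\sqrt{d_i}\,\psi(z_i)$, where
$\psi(z)=z^3/(c+z^2)$ and $0\le\psi'\le9/8$. Since $\bP\bM=\bl0$, the Jacobian
of $\bd$ with respect to $\be$ is $\bP\bl A\bM$, with
$\bl A=\diag\{\psi'(z_i)-9/16\}$. Now $|A_{ii}|\le9/16$ and
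$\RO=\sum_ih_i\omega_i=\|\bP\bO^{1/2}\|^2$, so
\[
  \|\bP\bl A\bM\bO^{1/2}\|\le\|\bP\bl A\bO^{1/2}\|+\|\bP\bl A\bP\bO^{1/2}\|
  \le\tfrac98\RO^{1/2}.
\]
Because $\E\bd=\bl0$, the Poincar\'e inequality gives
$\|\bd\|_{L^2}\le\frac98\RO^{1/2}$. The risk bound follows from Lemma
\ref{lem:expand}, since $9/4+81/64<4$.

For $\omega\ge0$ and $0\le\lambda\le\omega_{\max}$, differentiation gives
\[
  \Phi_\omega''(\lambda)=2c\,\E\frac{Z^4(c+\omega Z^2)}{(c+\lambda Z^2)^3}
  \ge2c^2\,\E\frac{Z^4}{(c+\omega_{\max}Z^2)^3}
  \ge\frac{6c^2}{(c+5\omega_{\max})^3}.
\]
The last step is Jensen's inequality for the normal law reweighted by $Z^4/3$,
under which $Z^2$ has mean $5$. Each gap in \eqref{eq:jensen} is at least half
of this bound times $\Var_{\mu_i}(\lambda)$. Summing and using
\eqref{eq:deltaforms} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dom} and Corollary \ref{cor:dom}}

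\begin{proof}
Let $\alpha=(n-p)/\nu\le1/2$. Put $\zeta_i=q_i/\|\br\|^2\in[0,1]$, with
$\zeta_i=0$ if $\br=\bl0$. The weights are proportional to $1-\alpha B_{ii}$,
where $B_{ii}=\zeta_i/(1+\alpha\zeta_i)$. We have $|B_{ii}-\zeta_i|\le\alpha$
and $\|\bd\|\le\|\be\|$, so Lemma \ref{lem:expand} yields
\begin{equation}\label{eq:scalefree}
  R(\hb^{(\nu)})\le\RO-2\alpha J_*+C\alpha^2\,\tr(\bO),\qquad
  J_*=\E\sum_i(\bP\be)_ir_i\zeta_i .
\end{equation}
The sum defining $J_*$ is a continuous function of $\be$, bounded in absolute
value by $\|\be\|^2$. By dominated convergence, $J_*$ is continuous in $\bO$,
including at singular $\bO$.

We show that $J_*>0$ when $\Delta>0$. Write
$\|\br\|^{-2}=\frac12\int_0^\infty e^{-s\|\br\|^2/2}\,ds$. Let $\E_s$ denote
expectation after the law of $\be$ is reweighted by $e^{-s\|\br\|^2/2}$, whose
mean is $|\bI+s\bS|^{-1/2}$. The reweighted law is centered normal, with
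\[
  \E_s(\be\br^\top)=\bO\bM(\bI+s\bS)^{-1},\qquad
  \E_s(\br\br^\top)=\bS(\bI+s\bS)^{-1}.
\]
Put $a_i=\int(1+s\lambda)^{-1}d\mu_i$. Then $\E_sq_i=(1-a_i)/s$ and
\[
  c_i:=\E_s\{(\bP\be)_ir_i\}
  =d_i\int\frac{\omega_i-\lambda}{1+s\lambda}\,d\mu_i
  =\frac{d_i}{s}\{(1+s\omega_i)a_i-1\}.
\]
Applying \eqref{eq:identity} with $f=(1+s\lambda)^{-1}$ and with
$f=(1+s\lambda)^{-2}$ gives, respectively,
\[
  \sum_ic_i=0,\qquad
  \sum_id_ia_i=\sum_id_i(1+s\omega_i)\int(1+s\lambda)^{-2}d\mu_i .
\]
The formula for normal fourth moments now gives
\begin{align*}
  \E_s\sum_i(\bP\be)_ir_iq_i
  &=\frac3s\sum_ic_i(1-a_i)
  =\frac3{s^2}\sum_id_i\{a_i-(1+s\omega_i)a_i^2\}\\
  &=\frac3{s^2}\sum_id_i(1+s\omega_i)\Var_{\mu_i}\{(1+s\lambda)^{-1}\}.
\end{align*}
The bound $\|\be\|^2$ above justifies Fubini's theorem, and so
\[
  J_*=\frac32\int_0^\infty\frac{1}{s^2|\bI+s\bS|^{1/2}}
  \sum_id_i(1+s\omega_i)\Var_{\mu_i}\{(1+s\lambda)^{-1}\}\,ds .
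\]
If $\Delta>0$, some $\mu_i$ is not a point mass, and therefore $J_*>0$.

On $\mathcal K$, the function $J_*$ has a positive minimum and $\tr(\bO)$ is
bounded. By \eqref{eq:scalefree}, $R(\hb^{(\nu)})<\RO$ throughout $\mathcal K$
for all small $\alpha$. Both risks are homogeneous of degree one in $\bO$, so
the inequality extends to positive multiples. For the converse, $\Delta=0$ and
\eqref{eq:delta} imply $\bM\bO\bP=\bl0$, and \eqref{eq:floor} applies.

For the corollary, take
$\mathcal K=\{\bO:\omega_{\max}=1,\ 0\le\omega_{\min}\le1/(1+\epsilon)\}$. By
\eqref{eq:delta} and connectedness, $\Delta>0$ on this compact set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

\begin{proof}
\textit{The mean of $Q$.} The expression in braces in the definition of $Q$
equals
\[
  (1-2\rho_{ij}^2)(z_i^4+z_j^4)-6z_i^2z_j^2+4\rho_{ij}z_iz_j(z_i^2+z_j^2).
\]
With $v_{ij}=\E(z_iz_j)$, one third of its expectation is
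\[
  (v_i-v_j)^2-2(v_{ij}-\rho_{ij}v_i)^2-2(v_{ij}-\rho_{ij}v_j)^2 .
\]
We have $v_{ij}-\rho_{ij}v_i=\bl m_j^\top(\bS\bl m_i-v_i\bl m_i)$, and
$P_{ij}^2=d_id_j\rho_{ij}^2$ for $i\ne j$. Hence
\[
  \E Q=\bl v^\top\bl L\bl v
  -2\sum_{i\ne j}\rho_{ij}^2\,d_id_j\{\bl m_j^\top(\bS\bl m_i-v_i\bl m_i)\}^2 .
\]
For $i\ne j$, the bound $|P_{ij}|\le h$ gives $|\rho_{ij}|\le h/(1-h)$. By
\eqref{eq:frame} and \eqref{eq:deltaforms}, the sum without the factors
$\rho_{ij}^2$ equals $\Delta$. Now \eqref{eq:EQ} follows from \eqref{eq:vLv}
and
\[
  \frac{1-2h}{1-h}-\frac{2h^2}{(1-h)^2}=\frac{1-3h}{(1-h)^2}.
\]

\textit{A deterministic step.} Let $\bd=\bP(r_iq_i)_{i\le n}$ and
$\hat\alpha=\max(Q,0)/S$, so that $\bX(\hb_A-\bb)=\bP\be-\hat\alpha\bd$. By
\eqref{eq:cross} and \eqref{eq:deltaforms}, $\E(\be^\top\bd)=3\Delta$. Also
$\E(z_i^3z_j^3)=v_{ij}\Gamma_{ij}$, where
$\Gamma_{ij}=9v_iv_j+6v_{ij}^2$ defines a positive semidefinite matrix. Let
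$\bl A$ be a diagonal matrix whose diagonal has law $N_n(\bl0,\bs\Gamma)$. Then
\begin{align*}
  \E\|\bd\|^2=\sum_{i,j}P_{ij}\Sigma_{ij}\Gamma_{ij}
  &=\E\|\bP\bl A\bM\bO^{1/2}\|^2\\
  &\le2\E\|\bP\bl A\bO^{1/2}\|^2+2\E\|\bl A\bP\bO^{1/2}\|^2\\
  &=30\sum_iv_i^2\Big(h_i\omega_i+\sum_jP_{ij}^2\omega_j\Big).
\end{align*}
Use $\omega_j\le v_j/(1-h)$, $v_i^2v_j\le(2v_i^3+v_j^3)/3$ and
$\sum_jP_{ij}^2=h_i$. Since $\E S=15\sum_ih_iv_i^3$, we obtain
\begin{equation}\label{eq:deltanorm}
  \E\|\bd\|^2\le4\,\E S/(1-h).
\end{equation}
Put $\alpha_*=\E Q/\E S\ge0$ and $R_*=\E\|\bP\be-\alpha_*\bd\|^2$. By
\eqref{eq:deltanorm} and \eqref{eq:EQ},
\[
  \RO-R_*\ge\alpha_*\Delta\left(6-\frac4{1-h}\right)
  \ge\frac{2(1-3h)^2\Delta^2}{15(1-h)^3\,p\,\omega_{\max}^3}.
\]
Proposition \ref{prop:delta} gives $\Delta\ge k_0\omega_{\min}\gamma\RO$, and
$\RO\ge p\,\omega_{\min}$. The function
$k_0^2/(1-h)^3=(1-2h)^2/(1-h)^5$ increases on $[0,1/6]$ and decreases on
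$[1/6,1/3]$, so it is at least $27/32$. As $(2/15)(27/32)>1/9$,
\begin{equation}\label{eq:Rstar}
  R_*/\RO\le1-(1-3h)^2\gamma^2/(9\kappa^3).
\end{equation}

\textit{The cost of estimating the step.} Rescale so that $\omega_{\max}=1$.
Then $1/\kappa\le v_i\le1$ and $\Cov(\bl z)\preceq\frac32\bI$. The partial
derivatives of $Q$ and $S$ with respect to $z_i$ have $L^2$ norm at most
$Ch_i$. The Poincar\'e inequality and hypercontractivity give
\begin{equation}\label{eq:conc}
  \|Q-\E Q\|_{L^8}+\|S-\E S\|_{L^8}\le C\Big(\sum_ih_i^2\Big)^{1/2}
  =Cp/\sqrt{n_*}.
\end{equation}

Let $\bar q=\sum_ih_iq_i/p$. We have $Q\le\frac13\sum_ih_iq_i^2$, and
Chebyshev's sum inequality gives $S\ge\bar q\sum_ih_iq_i^2$. Thus
$\hat\alpha\le1/(3\bar q)$. The variable $\bar q$ has the law of
$\sum_k\ell_kZ_k^2$ with independent standard normal $Z_k$, where
$\ell=\sum_k\ell_k\ge1/\kappa$ and
\[
  0\le\ell_k\le\frac{3h}{2p}\le\frac{3}{2\sqrt{n_*}}\le\frac{\ell}{18}.
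\]
Concavity of the logarithm gives
$\E e^{-s\bar q}=\prod_k(1+2s\ell_k)^{-1/2}\le(1+s\ell/9)^{-9}$. Therefore
\[
  \E\bar q^{-8}=\frac1{7!}\int_0^\infty s^7\,\E e^{-s\bar q}\,ds\le C\ell^{-8},
\]
and $\|\hat\alpha\|_{L^8}\le C\kappa$.

Now
\[
  (\hat\alpha-\alpha_*)\E S=\{\max(Q,0)-\E Q\}-\hat\alpha(S-\E S),
\]
and the term in braces is at most $|Q-\E Q|$ in absolute value. By H\"older's
inequality and \eqref{eq:conc},
$\|\hat\alpha-\alpha_*\|_{L^4}\le C\kappa p/(\sqrt{n_*}\,\E S)$. By
\eqref{eq:deltanorm} and hypercontractivity, $\|\bd\|_{L^4}\le C(\E S)^{1/2}$.
Since $\E S\ge p/\kappa^3$ and $p\le\kappa\RO$, we conclude that
\[
  \|(\hat\alpha-\alpha_*)\bd\|_{L^2}\le\epsilon\,\RO^{1/2},\qquad
  \epsilon=C\kappa^3/\sqrt{n_*}.
\]
The triangle inequality and $R_*\le\RO$ give
$R(\hb_A)\le R_*+(2\epsilon+\epsilon^2)\RO$. By assumption, $\epsilon$ is
bounded by an absolute constant, so \eqref{eq:main} follows from
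\eqref{eq:Rstar}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $\bX(\hb-\bb)=\bP\be+\bl k(\br)$. In this proof, expectations include the
average over the variances.

(a) The average of $\RO=\sum_ih_i\omega_i$ is $p$. That of
$\bs\omega^\top\bl L\bs\omega$ is $a^2\tr(\bl L)\ge a^2(1-h)p$. Since
$\omega_{\max}\le3/2$, \eqref{eq:oracle} and \eqref{eq:laplace} give the bound
for WLS.

After averaging, the errors are independent with a common density $f$, an equal
mixture of $N(0,1-a)$ and $N(0,1+a)$. Its score is
\[
  \xi(x)=-\frac{f'(x)}{f(x)}=x\,\frac{1-a\tanh\{l(x)/2\}}{1-a^2},\qquad
  l(x)=\frac{ax^2}{1-a^2}-\frac12\log\frac{1+a}{1-a}.
\]
Hence $|\xi(x)-x|\le Ca^2|x|(1+x^2)$. Let
$\bs\xi=(\xi(\varepsilon_i))_{i\le n}$. Given $\br$, the vector $-\bP\bs\xi$ is
the gradient of the log conditional density of $\bP\be$. That density is smooth
with normal tails, so $\E(\bP\bs\xi\mid\br)=\bl0$. We may assume that
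$\E\|\bl k\|^2<\infty$, since otherwise the average risk is infinite. The
average risk is then
\[
  p+2\E\{(\be-\bs\xi)^\top\bP\bl k\}+\E\|\bl k\|^2
  \ge p-\E\|\bP(\be-\bs\xi)\|^2\ge p-Ca^4p .
\]
The last step uses that the entries of $\be-\bs\xi$ are independent and
centered.

(b) Draw an independent uniform angle $\vartheta$ for each cell, and consider
two ways to assign variances to its observations $j=0,1,2$:
\[
  \text{(I)}\quad\omega_j=1+\tfrac14\cos\vartheta,\qquad\qquad
  \text{(II)}\quad\omega_j=1+\tfrac12\cos(\vartheta+2\pi j/3).
\]
A vector $\bl t$ in the residual plane of a cell can be written as
$t_j=\sqrt{2/3}\,\|\bl t\|\cos(\phi+2\pi j/3)$. Under (II),
\[
  \sum_j\omega_jt_j^2=\|\bl t\|^2\{1+\tfrac14\cos(\vartheta+2\phi)\}.
\]
After averaging over $\vartheta$, the characteristic function of the residuals
is therefore the same under (I) and (II). In particular, $\E\|\bl k\|^2$ is the
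same under both.

Under (I), $\bO$ commutes with $\bP$ and $\RO$ has mean $p$. The hypothesis and
\eqref{eq:floor} give $\E\|\bl k\|^2\le\epsilon p$. Under (II), $\RO=p$ for all
angles, and the Cauchy--Schwarz inequality shows that the average risk is at
least $(1-2\sqrt\epsilon)p$. Some choice of angles has risk at least this
large. For every choice, $\bs\omega^\top\bl L\bs\omega=p/8$, so
\eqref{eq:oracle} gives $\gamma\ge1/12$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

We first solve \eqref{eq:interp}. Let $\bl f_i=\bM\bl e_i$ and
$u_*=\max_i|u_i|$. Let $\Sym$ denote the average of an array over all
permutations of its indices.

\begin{lemma}\label{lem:interp}
If $\eta=1-4h>0$, the equations \eqref{eq:interp} are solvable. Their solutions
of least norm satisfy $\|T\|^2\le1/(3\eta)$ and
\begin{equation}\label{eq:Fform}
  F=\sum_{i,j}N_{ij}\,\Sym(\bl f_i\otimes\bl f_i\otimes\bl f_j\otimes\bl f_j),
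\end{equation}
where $\bl N$ is symmetric and $\|F\|\le\|\bl N\|\le2u_*/\eta$.
\end{lemma}

\begin{proof}
Let $\bl a_1,\dots,\bl a_n\in\mathcal E$, and let $a_{ij}=\bl a_i^\top\bl f_j$,
which is the $j$th entry of $\bl a_i$. Then
\begin{align}
  3\Big\|\sum_i\Sym(\bl f_i\otimes\bl f_i\otimes\bl a_i)\Big\|^2
  &=\sum_{i,j}M_{ij}^2\,\bl a_i^\top\bl a_j+2\sum_{i,j}M_{ij}a_{ij}a_{ji}
  \notag\\
  &\ge\eta\sum_i\|\bl a_i\|^2 .\label{eq:cubic}
\end{align}
Indeed, the first sum is at least $(1-2h)\sum_i\|\bl a_i\|^2$ by
\eqref{eq:hadamard}. In the second, the diagonal terms are non-negative, and
$|M_{ij}|\le h$ for $i\ne j$.

The array on the left of \eqref{eq:cubic} is the image of $(\bl a_i)$ under the
adjoint of the map $T\mapsto(T_{ii\cdot})_{i\le n}$, which takes symmetric
arrays over $\mathcal E$ to $\mathcal E^n$. This map is therefore onto, and its
right inverse of least norm has squared operator norm at most $3/\eta$. The
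target $(u_i\bl f_i/3)_{i\le n}$ has squared norm at most $1/9$. This proves
the claims about $T$.

Next, let $F$ be given by \eqref{eq:Fform} with any symmetric $\bl N$, and let
$\bl N_i=\diag(N_{i1},\dots,N_{in})$. Contracting one index of $F$ with
$\bl x\in\mathcal E$ gives
$\sum_i\Sym(\bl f_i\otimes\bl f_i\otimes\bM\bl N_i\bl x)$. Apply
\eqref{eq:cubic}, sum over $\bl x$ in an orthonormal basis of $\mathcal E$, and
use \eqref{eq:hadamard} again:
\[
  3\|F\|^2\ge\eta\sum_i\|\bM\bl N_i\bM\|^2\ge\frac\eta2\|\bl N\|^2 .
\]
The map $\bl N\mapsto F$ is the adjoint of $F\mapsto(F_{iikk})$. The latter is
therefore onto the symmetric matrices, and its solutions of least norm have the
form \eqref{eq:Fform}. For the solution of \eqref{eq:interp},
\[
  3\|F\|^2=\sum_{i,k}N_{ik}u_iu_kM_{ik}\le\|\bl N\|\,u_*,
\]
since $\sum_{i,k}u_i^2u_k^2M_{ik}^2\le u_*^2$. Thus $\|\bl N\|\le2u_*/\eta$.
Finally, $F$ is an orthogonal projection of
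$\sum_{i,j}N_{ij}\,\bl e_i\otimes\bl e_i\otimes\bl e_j\otimes\bl e_j$, so
$\|F\|\le\|\bl N\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Rescale so that $\sigma=1$. We have $T(\by)=T(\be)$ and $F(\by)=F(\be)$. Their
product is odd in $\be$, so $\hat e$ is unbiased. By independence,
\begin{align*}
  \E\{\bu^\top\be\,T(\be)\}
  &=3\sum_{i,k}T_{iik}\,\omega_i\omega_ku_k+\sum_i\chi_iu_iT_{iii},\\
  \E F(\be)&=3\sum_{i,k}F_{iikk}\,\omega_i\omega_k+\sum_i\chi_iF_{iiii}.
\end{align*}
By \eqref{eq:interp}, both equal $\theta$. The lower bound on $\theta$ follows
from \eqref{eq:gap}, which uses only second moments.

Let $[\,\cdot\,]$ act on a monomial in the errors by replacing the powers
$\varepsilon_i$, $\varepsilon_i^2$, $\varepsilon_i^3$, $\varepsilon_i^4$ of
each distinct variable with the centered polynomials
\[
  \varepsilon_i,\qquad\varepsilon_i^2-\omega_i,\qquad
  \varepsilon_i^3-3\omega_i\varepsilon_i,\qquad
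  \varepsilon_i^4-6\omega_i(\varepsilon_i^2-\omega_i)-\E\varepsilon_i^4 .
\]
Put $\bl g=\bM\bO\bu$, so that $\|\bl g\|\le1$, and
$G_{kl}=\sum_i\omega_iF_{iikl}$. Then
\begin{align}
  T(\be)&=\sum T_{ijk}[\varepsilon_i\varepsilon_j\varepsilon_k]+\bl g^\top\be,
  \label{eq:Texp}\\
  F(\be)-\theta&=\sum F_{ijkl}[\varepsilon_i\varepsilon_j\varepsilon_k\varepsilon_l]
  +6\sum G_{kl}[\varepsilon_k\varepsilon_l].\label{eq:Fexp}
\end{align}

In \eqref{eq:Texp}, distinct monomials give uncorrelated terms, except for the
pairs $\varepsilon_k$ and $[\varepsilon_k^3]$. Since
$\Var(\varepsilon_i^2)\le1$ and $\Var([\varepsilon_k^3])\le4$,
\begin{align*}
  \Var\,T(\be)&\le6\sum_{i,j,k\text{ distinct}}T_{ijk}^2+9\sum_{i\ne k}T_{iik}^2
  +8\sum_kT_{kkk}^2+2\|\bl g\|^2\\
  &\le8\|T\|^2+2\le5/\eta .
\end{align*}
With $\alpha_*=\eta\theta/5$, it follows that
\begin{equation}\label{eq:Vstar}
  \Var\{\bu^\top\be-\alpha_*T(\be)\}\le V_{\mathrm{OLS}}-\eta\theta^2/5\le1 .
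\end{equation}

It remains to bound the effect of replacing $\theta$ by $F(\be)$. Each sum in
\eqref{eq:Texp} and \eqref{eq:Fexp} has $L^4$ norm at most $C$ times the norm
of its array of coefficients. To see this, split the sum according to the
equalities and order among its indices. Each of the boundedly many pieces has
the form
\[
  \sum_{i_1<\dots<i_m}c_{i_1\dots i_m}Y^{(1)}_{i_1}\cdots Y^{(m)}_{i_m},
  \qquad m\le4,
\]
where $Y^{(j)}_i$ is a centered function of $\varepsilon_i$ with bounded $L^4$
norm. For martingale differences $D_i$, the square function inequality of
\cite{burk} and Minkowski's inequality give
$\|\sum_iD_i\|_{L^4}^2\le C\sum_i\|D_i\|_{L^4}^2$. Applying this $m$ times,
starting with the largest index, proves the claim.

To bound $\bl G=(G_{kl})$, contract two indices of \eqref{eq:Fform} with $\bO$.
This gives
\[
  3\bl G=\bM\{\diag(\bl b)+2\,\bl N\odot\bS\}\bM,\qquad
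  b_j=\sum_iN_{ij}\Sigma_{ii}.
\]
On the other hand, \eqref{eq:interp} gives $3G_{kk}=u_kg_k$. Comparing
diagonals and using $|\Sigma_{ij}|\le1$, we find that
$\|(\bM\odot\bM)\bl b\|\le u_*+2\|\bl N\|$. By \eqref{eq:hadamard},
$\|\bl b\|\le2(u_*+2\|\bl N\|)$, and so $\|\bl G\|\le Cu_*/\eta$.

Together with Lemma \ref{lem:interp}, these bounds give
$\|F(\be)-\theta\|_{L^4}\le Cu_*/\eta$ and $\|T(\be)\|_{L^4}\le C\eta^{-1/2}$.
Hence
\[
  \left\|\{\eta F(\be)/5-\alpha_*\}\,T(\be)\right\|_{L^2}\le Cu_*\eta^{-1/2}.
\]
The variance bound follows from \eqref{eq:Vstar} and the triangle inequality,
since $u_*\le1$ and $\eta\le1$.
\end{proof}

\end{document}
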